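# Maximum entropy learning does not yield knowledge at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast an agent can acquire knowledge by maximum entropy. The true world is a point of an $r$-dimensional cube. The agent estimates $n\ge r+1$ features by averages of $N$ observations and adopts the Gibbs posterior that matches these averages. Díaz-Pachón, Gallegos, Hössjer and Rao proposed that this posterior contracts at rate $N^{-1/2}$ once the features suffice for full knowledge. We show that, for every finite family of Lipschitz features, this fails outside a set of worlds of Hausdorff dimension zero. We then find the sharp limit. For features of smoothness $s\in[1,2]$, the critical rate is $N^{-\beta^*}$, with

$$\beta^*=\frac{n-1}{2\,[\,2r+s(n-1-r)\,]}.$$

No features achieve a larger exponent on a set of positive prior probability, and explicit features achieve any smaller one. Thus smooth features are limited to $N^{-1/4}$ however many are used, whereas the critical exponent for Lipschitz features is $(n-1)/[2(n-1+r)]$.

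## 1. Introduction

### 1.1 Knowledge acquisition and its rate

An algorithm that sees the world through a few features may eventually become certain of the truth. How much data does this take? Hössjer, Díaz-Pachón and Rao [7] gave a mathematical form to the view that knowledge is justified true belief. An agent holds a posterior distribution over possible worlds, and there is full knowledge acquisition (KA) when this posterior is the point mass at the true world.

Díaz-Pachón, Gallegos, Hössjer and Rao [4] studied agents whose posterior has maximum entropy given $n$ estimated features. On a cube, they showed that one linear feature per coordinate lets the agent approach full KA only at the vertices. Adding a quadratic feature per coordinate removes this restriction [4, Theorems 4.2 and 4.3]. In their Section 6.2.2 they conjecture that Bayesian asymptotics carries over whenever the features suffice for full KA. As an instance, they state the rate $N^{-1/2}$ for features estimated by sample averages. We will establish the following.

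**Claim 1.** *When finitely many Lipschitz features are estimated by sample averages, maximum entropy almost never yields knowledge at the parametric rate.*

Our analysis has three parts.

**(i)** For every family of features of smoothness $s$, we bound the dimension of the set of worlds in which a given rate holds. The bound is zero for the parametric rate, and it is less than $r$ for every exponent above $\beta^*$.

**(ii)** For every exponent below $\beta^*$, we construct features that attain it with prior probability arbitrarily close to one. In the Lipschitz case the probability equals one.

**(iii)** We deduce that the rate $N^{-1/2+\varepsilon}$ costs about $r/(2\varepsilon)$ features, although $r+1$ suffice for full KA in the limit.

### 1.2 Maximum entropy and convex geometry

Classical asymptotics for exponential families [2, 3] treats moment vectors in the interior of the moment set. A recent parametric rate for maximum entropy on the mean [10] concerns the error from sampling the prior, with the data held fixed. Full KA instead puts the true moment vector on the boundary, where the Gibbs parameter diverges.

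Features that determine every point mass are known in approximation theory as Korovkin systems, and they were characterized by Shashkin [13]. The square-root loss for linear and quadratic test functions goes back to Shisha and Mond [14]. Proposition 2.2 below is their type of argument.

Our lower bound borrows two geometric ideas. One is to pack positions and normals together, as Minty [12] and Dudley [6] did. The other is to count caps of a convex body through the volumes of polar regions, as Arya, Arya, da Fonseca and Mount [1] did. Our construction uses maps that are flat on a Cantor set and still encode its points, in the tradition of Whitney [16] and Kaufman [9].

### 1.3 The novelties of this article

The cap counts in [1, 6] concern one accuracy at a time. A contraction rate requires the same features to work at all accuracies. For (i), we exploit this through a determinant potential whose total hardly increases when the accuracy is refined. For (ii), we let the features take turns in carrying the digits of the true world, at frequencies that meet the lower bound. To our knowledge, neither the exponent $\beta^*$ nor a lower bound covering all Lipschitz features has appeared before.

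### 1.4 Organization of article

Section 2 defines rates of KA for Gibbs posteriors. Section 3 gives the lower bound, and Section 4 shows that it is sharp. Section 5 contains a discussion. The proofs are collected in the Supplement at the end.

## 2. Gibbs posteriors and rates of KA

### 2.1 Features, data and beliefs

The set of worlds is $\mathcal X=[0,1]^r$, with uniform prior $\mathbf P_0$. We write $\mathcal C^1$ for the Lipschitz maps. For $1<s\le2$, $\mathcal C^s$ consists of the maps whose derivative is Hölder continuous of order $s-1$.

The features form a map $\mathbf f=(f_1,\dots,f_n)\in\mathcal C^s$ that does not depend on the sample size. We assume that $1,f_1,\dots,f_n$ are linearly independent, so that $K=\operatorname{conv}\mathbf f(\mathcal X)$ has nonempty interior. Full KA in every world requires $\mathbf f$ to embed $\mathcal X$ into $\partial K$. We therefore assume throughout that

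$$m:=n-1\ge r.$$

The Gibbs distribution $\mathbf Q_\lambda$ has density $e^{\lambda\cdot\mathbf f(x)-\Lambda(\lambda)}$ and expected features $\mu(\lambda)$. The map $\mu$ is a homeomorphism from $\mathbb R^n$ onto $\operatorname{int}K$ [3, Theorem 3.6].

Data are as in [4, Theorem 3.1]. In the true world $x_0$, the agent observes iid vectors $Y_1,\dots,Y_N$ with mean $\mathbf f(x_0)$ and finite covariance matrix $\Sigma(x_0)$. Let $\hat\mu_N$ be their average. The Gibbs posterior

$$\mathbf P_N=\mathbf Q_{\hat\lambda},\qquad \mu(\hat\lambda)=\hat\mu_N,$$

exists exactly on the event $\Omega_N=\{\hat\mu_N\in\operatorname{int}K\}$.

**Proposition 2.1.** *Either $\Pr(\Omega_N)=0$ for all $N$, or $\Pr(\Omega_N)$ has a positive limit. The latter holds if $\Sigma(x_0)$ is nonsingular. In the second case, with conditional probability given $\Omega_N$ tending to one, $\lambda=\hat\lambda$ satisfies*

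$$|\lambda|\le N^{1/2}\log^3N,\qquad |\mu(\lambda)-\mathbf f(x_0)|\le N^{-1/2}\log^3N.\tag{1}$$

**Definition 2.1.** There is *KA at rate $N^{-\beta}$* in the world $x_0$ if $\Pr(\Omega_N)$ has a positive limit and

$$\mathbf E_{x_0}\big[\mathbf P_N\{x:|x-x_0|\ge M_NN^{-\beta}\}\ \big|\ \Omega_N\big]\to0$$

for every sequence $M_N\to\infty$. The set of such worlds is denoted by $\mathsf W(\beta)$.

This is the condition in [4, Section 6.2.2], restricted to the event on which the posterior is defined. Unless the posterior never exists, unconditional contraction implies it, whatever convention is adopted outside $\Omega_N$.

**Remark 1.** The Lipschitz assumption holds automatically in regular models. Suppose that the density $\pi_x$ of one data item satisfies $\|\sqrt{\pi_x}-\sqrt{\pi_{x'}}\|_2\le C|x-x'|$, and that $\sup_x\mathbf E_x|Y_1|^2<\infty$. Then $\mathbf f$ is Lipschitz, by the Cauchy–Schwarz inequality applied to

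$$\mathbf f(x)-\mathbf f(x')=\int Y_1\,(\sqrt{\pi_x}+\sqrt{\pi_{x'}})(\sqrt{\pi_x}-\sqrt{\pi_{x'}}).$$

### 2.2 Exposed worlds

**Definition 2.2.** A world $x_0$ is *exposed of order $\gamma$* if there are $u\in\mathbb R^n$ and $c>0$ such that

$$u\cdot(\mathbf f(x)-\mathbf f(x_0))\ge c|x-x_0|^\gamma\quad\text{for all }x\in\mathcal X.\tag{2}$$

**Proposition 2.2.** *If $x_0$ is exposed of order $\gamma$ and $\Sigma(x_0)$ is nonsingular, then $x_0\in\mathsf W(1/(2\gamma))$.*

**Example 1 (A coin with two features).** Let $x_0\in(0,1)$ be the probability of heads, and let $\mathbf f(x)=(x,x^2)$. A data item consists of two flips $\xi,\xi'$, and $Y_1=((\xi+\xi')/2,\ \xi\xi')$. Every world is exposed of order 2, which gives the rate $N^{-1/4}$.

The posterior variance must equal $\hat\mu_{N,2}-\hat\mu_{N,1}^2$. Multiplied by $\sqrt N$, this quantity is asymptotically centered normal with standard deviation $x_0(1-x_0)$. Hence the posterior exists about half of the time, and its standard deviation is then of order $N^{-1/4}$. ∎

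## 3. Fundamental limits for the rate of KA

One might hope to repair Example 1 with more features, or with better ones. The next theorem shows how far such a repair can go.

**Theorem 3.1 (Fundamental limit).** *Let $\mathbf f\in\mathcal C^s$ with $1\le s\le2$. Let $0<\beta\le1/2$ and $\gamma=1/(2\beta)$. For any data as in Section 2.1, the Hausdorff dimension of $\mathsf W(\beta)$ is at most*

$$\kappa=r(\gamma-1)+(m-r)\max(\gamma-s,0).\tag{3}$$

*In particular:*

*i. $\mathsf W(1/2)$ has dimension zero.*

*ii. $\mathsf W(\beta)$ is $\mathbf P_0$-null for every $\beta>\beta^*$.*

Part ii follows because $\kappa$ increases strictly with $\gamma$ and equals $r$ at

$$\gamma^*=\frac1{2\beta^*}=s+(2-s)\frac rm .$$

**Remark 2.** The loss is not caused by exact moment matching. Consider regularized maximum entropy [5], where $\hat\lambda$ maximizes $\lambda\cdot\hat\mu_N-\Lambda(\lambda)-\tau|\lambda|$, with $\tau=N^{-1/2}\log N$. This posterior exists with probability tending to one. We show in the Supplement that it has the same critical exponent.

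**Remark 3.** The use of sample averages is essential. In [4, Example 4], the second moment is estimated by $\bar D^2+\bar D(1-\bar D)/N$, where $\bar D$ is the fraction of heads. That estimator gives the rate $N^{-1/2}$, because it inserts the correct posterior variance by hand.

## 4. Features that attain the limit

An informal count explains the value of $\beta^*$. Suppose that the features are known with accuracy $\eta=N^{-1/2}$ and that $\rho^{-r}$ cubes of side $\rho$ are to be told apart. Regard $f_n$ as a convex function of the other $m$ features. Each cube then needs its own slope.

Across a cube, the features vary by $\rho$ in the $r$ tangential directions and by $\rho^s$ in the other $m-r$ directions. This leaves $(\rho/\eta)^r(\rho^s/\eta)^{m-r}$ distinguishable slopes. Equating this number with $\rho^{-r}$ gives $\rho=N^{-\beta^*}$. The next theorem shows that this count can be realized.

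**Theorem 4.1.** *Let $n\ge r+1$, $1\le s\le2$, $\gamma'>\gamma^*$ and $\delta>0$.*

*i. There is $\mathbf f\in\mathcal C^s$ for which the worlds exposed of order $\gamma'$ have prior probability at least $1-\delta$.*

*ii. If $s=1$, then $\mathbf f$ can be chosen so that almost every world is exposed of order $\gamma'$ and every world is exposed of order 2.*

*In both cases the first $r$ features are the coordinates of $x$.*

By Proposition 2.2, these features give the rate $N^{-1/(2\gamma')}$ in the worlds concerned, for any data with nonsingular covariance. The first $r$ components of $\hat\mu_N$ already estimate $x_0$ at rate $N^{-1/2}$. The remaining gap is therefore due to the updating rule.

Combining the two theorems gives the following.

**Corollary 4.2.** *The supremum of the exponents $\beta$ that $n$ features in $\mathcal C^s$ can attain on a set of positive prior probability is $\beta^*$. For $0<\varepsilon<1/4$, Lipschitz features can give KA at rate $N^{-1/2+\varepsilon}$ on such a set only if*

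$$n\ge1+r\Big(\frac1{2\varepsilon}-1\Big).$$

*If this inequality is strict, some Lipschitz features give that rate in almost every world.*

**Example 2 (One parameter).** Let $r=1$. With $n=2,3,4,\dots$ Lipschitz features, the critical exponents are $1/4,\ 1/3,\ 3/8,\dots$. With polynomial features or smooth kernel features, as suggested in [4, Section 4.2], the exponent cannot exceed $1/4$ for any $n$. ∎

## 5. Discussion

### 5.1 Summary

Full KA in the limit takes $r+1$ features. No finite number of Lipschitz features gives the parametric rate outside a set of dimension zero. Additional features can improve on $N^{-1/4}$ only if they are rough, and $\beta^*$ is the exact trade-off between their number and their smoothness.

### 5.2 Extensions

We do not decide whether $\beta^*$ itself is attained when it exceeds $1/4$, nor whether $\delta=0$ is possible in Theorem 4.1 for $1<s<2$. Theorem 3.1 concerns rates along the whole sequence of sample sizes, so it does not cover features tuned to a single $N$. The part of the conjecture in [4] that concerns the coverage of credible sets is not treated here.

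---

# Supplement: proofs of results

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and put $h(\lambda)=\max_{y\in K}\lambda\cdot y$.

## S.1 Proofs of results from Section 2

Since $\mathbf f$ is Lipschitz, $\lambda\cdot\mathbf f\ge h(\lambda)-C$ on a subcube of side $1/(2+|\lambda|)$. Moreover, $\lambda\cdot\mu(\lambda)-\Lambda(\lambda)$ is a Kullback–Leibler divergence and hence nonnegative. Therefore

$$h(\lambda)-\lambda\cdot\mu(\lambda)\le h(\lambda)-\Lambda(\lambda)\le C\log(2+|\lambda|).\tag{4}$$

In particular,

$$\mu(\lambda)+a\mathbb B\subset K\quad\Longrightarrow\quad a|\lambda|\le C\log(2+|\lambda|).\tag{5}$$

**Proof of Proposition 2.1.** Put $y=\mathbf f(x_0)$, let $\mathcal V$ be the range of $\Sigma(x_0)$, and let $O=(\operatorname{int}K-y)\cap\mathcal V$. The vector $Z_N=\sqrt N(\hat\mu_N-y)$ lies in $\mathcal V$ almost surely. It converges in law to a Gaussian $Z$ that is nondegenerate on $\mathcal V$. If $O$ is empty, then $\Pr(\Omega_N)=0$. This cannot happen when $\mathcal V=\mathbb R^n$.

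Otherwise the sets $tO$ increase with $t$ to a nonempty convex cone $O_\infty$, open in $\mathcal V$. Its relative boundary is null, so

$$\limsup_N\Pr(\Omega_N)\le\Pr(Z\in O_\infty),$$

and the right side is positive.

A compact set $S\subset O_\infty$ satisfies $y+S/t+a\mathbb B\subset K$ for some $a,t>0$. By convexity, $Z_N\in S$ implies $\hat\mu_N+atN^{-1/2}\mathbb B\subset K$ once $\sqrt N\ge t$. Exhaust $O_\infty$ by compact sets. It follows that both $\Omega_N$ and its subevent $\{\hat\mu_N+(\sqrt N\log N)^{-1}\mathbb B\subset K\}$ have probability tending to $\Pr(Z\in O_\infty)$.

On that subevent, (5) gives $|\hat\lambda|\le C\sqrt N\log^2N$. The second inequality in (1) follows from the tightness of $Z_N$. ∎

**Proof of Proposition 2.2.** On $\Omega_N$, Markov's inequality and (2) give

$$\mathbf P_N\{|x-x_0|\ge\rho\}\le\frac{|u|\,|\mu(\hat\lambda)-\mathbf f(x_0)|}{c\rho^\gamma}.\tag{6}$$

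For $\rho=M_NN^{-1/(2\gamma)}$, the conditional expectation of the right side is $O(M_N^{-\gamma})$, since $\Pr(\Omega_N)$ has a positive limit. ∎

## S.2 Proofs of results from Section 3

### A metric on the moment set

For $0<\eta\le1$ and $y,y'\in K$, define

$$\varphi_y(\lambda)=h(\lambda)-\lambda\cdot y+\eta|\lambda|,\qquad \Pi_\eta(y)=\{\varphi_y\le1\},\qquad d_\eta(y,y')=\sup_{\lambda\ne0}\Big|\log\frac{\varphi_{y'}(\lambda)}{\varphi_y(\lambda)}\Big|.$$

The set $\Pi_\eta(y)$ is a convex body containing $0$, and $d_\eta$ is a bounded metric on $K$. We record four facts.

**(F1)** If $\lambda\in\Pi_\eta(y)$, then $|\lambda|\le1/\eta$, and $\lambda\cdot(y'-y)\le1$ for all $y'\in K$.

**(F2)** For $q\ge1$ we have $\Pi_\eta(y)\subset\Pi_{\eta/q}(y)\subset q\Pi_\eta(y)$. If $d_\eta(y,y')\le a$, then $\Pi_\eta(y')\subset e^a\Pi_\eta(y)$.

**(F3)** A 1-separated subset of a $d_\eta$-ball of radius $a$ has at most $C(a,n)$ points.

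The first two are immediate. For the third, use the norm $\|v\|_y=\max_{\lambda\in\Pi_\eta(y)}|\lambda\cdot v|$, which satisfies

$$\|y'-y\|_y=\sup_{\lambda\neq0}|\varphi_{y'}(\lambda)/\varphi_y(\lambda)-1|.\tag{7}$$

If $y',y''$ lie within distance $a$ of $y$, then $\|y'-y\|_y\le e^a$ and $d_\eta(y',y'')\le e^a\|y'-y''\|_y$. A volume comparison in this norm proves (F3).

**(F4)** By John's theorem [8], there are a point $o$ and a centered ellipsoid $\mathcal E=H^{1/2}\mathbb B$, with $H=H_\eta(y)$ positive definite, such that $o+\mathcal E\subset\Pi\subset o+n\mathcal E$ for $\Pi=\Pi_\eta(y)$. Hence

$$\mathcal E\subset\tfrac12(\Pi-\Pi)\subset n\mathcal E,\qquad \Pi\subset2n\mathcal E.$$

For two such bodies, $\Pi\subset t\Pi'$ implies $H\preceq n^2t^2H'$ in the positive semidefinite order.

**Lemma S.1.** *Let $q\ge1$, let $A$ be positive definite, and let $\mathcal N\subset K$ be 1-separated for $d_{\eta/q}$. Suppose that $d_\eta(y,y_0)\le a$ and $|A^{1/2}(y-y')|\le a$ for all $y,y'\in\mathcal N$. Then*

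$$\sum_{y\in\mathcal N}\det(H_{\eta/q}(y)+A)^{1/2}\le C(a,n)\det(q^2H_\eta(y_0)+A)^{1/2}.$$

**Proof.** For $y\in\mathcal N$, take $o(y)$, $\mathcal E(y)$, $\varphi_y$ and $\|\cdot\|_y$ at accuracy $\eta/q$, and put

$$\Theta(y)=o(y)+\tfrac12\mathcal E(y)+A^{1/2}\mathbb B.$$

By (F2) and (F4), all these sets lie in $2ne^aq\,H_\eta(y_0)^{1/2}\mathbb B+A^{1/2}\mathbb B$.

Suppose that $\Theta(y)$ meets $\Theta(y')$. Then there are $\lambda\in o(y)+\frac12\mathcal E(y)$ and $\lambda'\in o(y')+\frac12\mathcal E(y')$ with $\lambda-\lambda'\in2A^{1/2}\mathbb B$. Applying (F1) to $\lambda'$ gives $\lambda\cdot(y-y')\le1+2a$.

For $v\in\frac12\mathcal E(y)$ we have $\lambda+v\in\Pi_{\eta/q}(y)$, so (F1) gives $v\cdot(y'-y)\le2+2a$. Since $\mathcal E(y)$ is symmetric, (F4) yields $\|y'-y\|_y\le8n(1+a)$. By (7), $\varphi_{y'}\le C\varphi_y$. Exchanging $y$ and $y'$, we obtain $d_{\eta/q}(y,y')\le C$.

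By (F3), no point belongs to more than $C$ of the sets $\Theta(y)$. The lemma follows by comparing volumes, because support functions show that

$$(H+A)^{1/2}\mathbb B\subset H^{1/2}\mathbb B+A^{1/2}\mathbb B\subset\sqrt2\,(H+A)^{1/2}\mathbb B.\qquad∎$$

Fix $\beta$ and write $\Gamma=\log^3N$. Call a world $x$ *resolved at $N$* if some $\lambda_x$ satisfies (1) with $x_0=x$, and $\mathbf Q_{\lambda_x}$ gives mass at least $3/4$ to the ball of radius $\Gamma N^{-\beta}$ about $x$.

**Lemma S.2.** *Let $N$ be large, $\eta=N^{-1/2}$ and $y\in K$. The worlds $x$ that are resolved at $N$ and satisfy $d_\eta(\mathbf f(x),y)\le1$ can be partitioned into at most $\Gamma^C$ sets of diameter at most $N^{-\beta}$.*

**Proof.** Let $\mathcal E=H_\eta(y)^{1/2}\mathbb B$. By (1) and (4), $\varphi_{\mathbf f(x)}(\lambda_x)\le C\Gamma^2$. Hence $\lambda_x\in C\Gamma^2\mathcal E$. For $v\in\mathcal E$, (F1), (F4) and (7) give

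$$|v\cdot(\mu(\lambda_x)-y)|\le|v|\,\Gamma\eta+\|\mathbf f(x)-y\|_y\le\Gamma+e.$$

Cover $C\Gamma^2\mathcal E$ by at most $C\Gamma^{4n}$ translates of $\Gamma^{-2}\mathcal E$. If $\lambda_x$ and $\lambda_{x'}$ lie in the same translate, the sum of the two Kullback–Leibler divergences between $\mathbf Q_{\lambda_x}$ and $\mathbf Q_{\lambda_{x'}}$ is

$$(\lambda_x-\lambda_{x'})\cdot(\mu(\lambda_x)-\mu(\lambda_{x'}))\le C/\Gamma.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. The balls about $x$ and $x'$ then have $\mathbf Q_{\lambda_x}$-masses at least $3/4$ and $1/2$, so they intersect. Each translate thus corresponds to a set of worlds of diameter at most $2\Gamma N^{-\beta}$. Split each such set into $C\Gamma^r$ pieces. ∎

### Proof of Theorem 3.1

Replacing $s$ by $\min(s,\gamma)$, we may assume that $s\le\gamma$. Then $\kappa=\gamma m-r-s(m-r)$.

By Proposition 2.1 and Definition 2.1 with $M_N=\Gamma$, every world of $\mathsf W(\beta)$ is resolved at all large $N$. It therefore suffices to fix $N_0$ and bound the dimension of the set $\mathsf R$ of worlds resolved at every $N\ge N_0$.

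We have $\mathbf f(\mathsf R)\subset\partial K$. Indeed, if $\mathbf f(x)$ were interior, (5) would keep $\lambda_x$ bounded, and $\mathbf Q_{\lambda_x}$ could not concentrate.

Fix an integer $L\ge2$ and let $q$ be a large integer. For $0\le k\le L^2$, put

$$\eta_k=q^{-k},\qquad\rho_k=\eta_k^{1/\gamma}.$$

The symbol $\lesssim$ allows a factor $C(\log q)^C$, where $C$ may depend on $L$ but not on $q$.

*Step 1: nested partitions.* We partition $\mathsf R$ into cells. A cell of level $k$ will have diameter at most $C\rho_k$, and its image under $\mathbf f$ will have $d_{\eta_k}$-diameter at most $C$. The only cell of level $0$ is $\mathsf R$.

Given a cell $\mathsf S$ of level $k$, take a maximal 1-separated set $\mathcal N\subset\mathbf f(\mathsf S)$ for $d_{\eta_{k+1}}$. Assign each $x\in\mathsf S$ to a point of $\mathcal N$ within distance 1 of $\mathbf f(x)$. Split each resulting class by Lemma S.2, with $N=q^{2k+2}$. The nonempty pieces are the children of $\mathsf S$.

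In each cell $\mathsf S$ of level $k$, choose a point $x_{\mathsf S}$. Let $J_{\mathsf S}$ be the $n\times r$ Jacobian of $\mathbf f$ at $x_{\mathsf S}$ if $s>1$, and let $J_{\mathsf S}=0$ if $s=1$. Put

$$H_{\mathsf S}=H_{\eta_k}(\mathbf f(x_{\mathsf S})),\qquad A_{\mathsf S}=(\rho_k^2J_{\mathsf S}J_{\mathsf S}^T+\rho_k^{2s}I)^{-1}.$$

On $\mathsf S$ we have $\mathbf f(x)-\mathbf f(x_{\mathsf S})=J_{\mathsf S}(x-x_{\mathsf S})+O(\rho_k^s)$. Hence $|A_{\mathsf S}^{1/2}(y-y')|\le C$ for all $y,y'\in\mathbf f(\mathsf S)$.

Each $y\in\mathcal N$ produces $\lesssim1$ children. By (F2) and (F4), their matrices $H_{\mathsf S'}$ are comparable to $H_{\eta_{k+1}}(y)$. For every $w\ge0$, Lemma S.1 therefore gives

$$\sum_{\mathsf S'}\det(H_{\mathsf S'}+q^{-2w}A_{\mathsf S})^{1/2}\lesssim\det(q^2H_{\mathsf S}+q^{-2w}A_{\mathsf S})^{1/2},\tag{8}$$

where the sum runs over the children of $\mathsf S$. Each child also satisfies

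$$H_{\mathsf S'}\succeq cH_{\mathsf S},\qquad A_{\mathsf S'}\preceq Cq^2A_{\mathsf S}.\tag{9}$$

The first inequality follows from (F2) and (F4). For the second, $\|J_{\mathsf S}-J_{\mathsf S'}\|\le C\rho_k^{s-1}$ gives

$$v^TA_{\mathsf S}^{-1}v\le2\rho_k^2|J_{\mathsf S'}^Tv|^2+C\rho_k^{2s}|v|^2\le Cq^{2s/\gamma}\,v^TA_{\mathsf S'}^{-1}v,$$

and $s\le\gamma$.

*Step 2: a potential.* For a cell of level $k$, define

$$V_{\mathsf S}(w)=\eta_k^n\det(H_{\mathsf S}+q^{-2w}A_{\mathsf S})^{1/2},\qquad U_{\mathsf S}=\prod_{w=1}^LV_{\mathsf S}(w)^{1/L}.$$

Note that

$$q^{-n}V_{\mathsf S}(w)\le V_{\mathsf S}(w+1)\le V_{\mathsf S}(w).\tag{10}$$

For positive definite $H$ and $A$, the ratio

$$\frac{\det(H+q^2A)}{\det(H+A)}=\det\big(I+(q^2-1)A^{1/2}(H+A)^{-1}A^{1/2}\big)$$

decreases when $H$ increases. Combining this with (9), we get, for $w\ge1$,

$$V_{\mathsf S'}(w)\lesssim\eta_{k+1}^n\det(H_{\mathsf S'}+q^{2-2w}A_{\mathsf S})^{1/2}\lesssim\eta_{k+1}^n\det(H_{\mathsf S'}+q^{-2w}A_{\mathsf S})^{1/2}\,\frac{V_{\mathsf S}(w-1)}{V_{\mathsf S}(w)}.$$

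Summing over the children and using (8) gives

$$\sum_{\mathsf S'}V_{\mathsf S'}(w)\lesssim\frac{V_{\mathsf S}(w+1)V_{\mathsf S}(w-1)}{V_{\mathsf S}(w)}.$$

Now take the geometric mean over $w=1,\dots,L$. The product on the right telescopes, so Hölder's inequality and (10) yield

$$\sum_{\mathsf S'}U_{\mathsf S'}\lesssim U_{\mathsf S}\left(\frac{V_{\mathsf S}(L+1)\,V_{\mathsf S}(0)}{V_{\mathsf S}(L)\,V_{\mathsf S}(1)}\right)^{1/L}\le q^{n/L}U_{\mathsf S}.$$

Since $U_{\mathsf R}\le C$, iterating over the $L^2$ levels gives

$$\sum_{\mathsf S\text{ of level }L^2}U_{\mathsf S}\lesssim q^{nL}.\tag{11}$$

*Step 3: counting the last cells.* Let $\mathsf S$ have level $L^2$, and write $\eta,\rho$ for the scales of that level. Let $u$ be an outer unit normal of $K$ at $\mathbf f(x_{\mathsf S})$. Then $u/\eta\in\Pi_\eta(\mathbf f(x_{\mathsf S}))$, so $H_{\mathsf S}\succeq c\eta^{-2}uu^T$ by (F4).

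We have $A_{\mathsf S}^{-1}\succeq\rho^{2s}I$. Since $J_{\mathsf S}$ has rank at most $r$, we also have $\det A_{\mathsf S}\ge c\rho^{-2r-2s(n-r)}$. Therefore

$$\det(H_{\mathsf S}+A_{\mathsf S})\ge c\eta^{-2}(u^TA_{\mathsf S}^{-1}u)\det A_{\mathsf S}\ge c\eta^{-2}\rho^{-2r-2s(m-r)}.$$

As $\eta=\rho^\gamma$, this says that $V_{\mathsf S}(0)\ge c\rho^\kappa$. By (10), $U_{\mathsf S}\ge cq^{-nL}\rho^\kappa$.

By (11), the number of cells of level $L^2$ is

$$\lesssim q^{2nL}\rho^{-\kappa}=\rho^{-\kappa-2n\gamma/L}.$$

These cells cover $\mathsf R$ and have diameter at most $\rho$. Letting $q\to\infty$ bounds the Hausdorff dimension of $\mathsf R$ by $\kappa+2n\gamma/L$. Finally, let $L\to\infty$. ∎

**Proof of Remark 2.** With probability tending to one, $|\hat\mu_N-\mathbf f(x_0)|\le\tau/2$. By (4), the objective is then at most $C\log(2+|\lambda|)-\tau|\lambda|/2$, while it vanishes at $\lambda=0$. So a maximizer exists, and $|\hat\lambda|\le C\sqrt N$. The first-order condition gives $|\mu(\hat\lambda)-\hat\mu_N|\le\tau$.

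Thus (1) holds, which is all that the proof of Theorem 3.1 uses about $\hat\lambda$. By (6), Proposition 2.2 holds up to a logarithmic factor. ∎

## S.3 Proofs of results from Section 4

If $s=2$ or $m=r$, then $\gamma^*=2$. The features $x_1,\dots,x_r,|x|^2$, supplemented if necessary by independent polynomials, expose every world with order 2.

Assume from now on that $s<2$ and $m>r$, and write $\gamma=\gamma^*$. Then $s<\gamma<2$. We first build the features on a Cantor set.

**Lemma S.3.** *Let $\gamma'>\gamma$ and $\delta>0$. There are a compact set $\mathsf F\subset(0,1)^r$ with $\mathbf P_0(\mathsf F)\ge1-\delta$, a map $g:\mathcal X\to\mathbb R^{m-r}$ in $\mathcal C^s$ that vanishes on $\partial\mathcal X$, and bounded maps $\psi:\mathsf F\to\mathbb R$ and $p:\mathsf F\to\mathbb R^m$, with the following properties. Write $z(x)=(x,g(x))$ and $\bar p=(p_1,\dots,p_r)$.*

*(a) For $x,x'\in\mathsf F$,*
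$$\Delta(x,x'):=\psi(x')-\psi(x)-p(x)\cdot(z(x')-z(x))\ge c|x-x'|^{\gamma'}.$$

*(b) For $x,x'\in\mathsf F$, $\ |\bar p(x)-\bar p(x')|\le C|x-x'|^{\gamma-1}$.*

*(c) If $s>1$, the derivative of $g$ vanishes on $\mathsf F$. If $s=1$, then $g$ is affine near almost every point outside $\mathsf F$.*

*(d) The functions $1,z_1,\dots,z_m$ are linearly independent.*

**Proof.** Put $\varepsilon=(\gamma'-\gamma)/5$. We work on a small cube, since rescaling it to $\mathcal X$ only changes constants.

*Step 1: digits.* Let $\ell_1=1$ and, for $k\ge2$,

$$b_k=2^k,\qquad\alpha_k=\ell_{k-1}/b_k,\qquad\ell_k=(1-k^{-2})\alpha_k.$$

Then $\alpha_k=2^{-k^2/2+O(k)}$, so $k$ and $b_k$ are both $\alpha_k^{o(1)}$ as $k\to\infty$.

Start from the cube of side $\ell_{k_0}$ centered at $0$, where $k_0$ is large. For $k>k_0$, divide each cube of level $k-1$ into $b_k^r$ subcubes of side $\alpha_k$. Shrink each of them about its center to side $\ell_k$ to obtain the cubes of level $k$.

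Let $\mathsf F$ consist of the points that lie in a cube of every level. Its relative volume is $\prod_{k>k_0}(1-k^{-2})^r\ge1-\delta$. Each $x\in\mathsf F$ has coordinates $x_i=\sum_{k>k_0}\alpha_kd_{ik}(x)$, where the digits $d_{ik}$ range from $-(b_k-1)/2$ to $(b_k-1)/2$ in unit steps.

*Step 2: a schedule.* Let $\theta_j=\gamma-1$ for $j\le r$, and $\theta_j=\gamma-s$ for $r<j\le m$. These numbers lie in $(0,1)$, and they sum to $r$ by the definition of $\gamma^*$.

We use systematic sampling [11]. Cut $[0,r)$ into consecutive half-open intervals of lengths $\theta_1,\dots,\theta_m$. Let $I_k$ be the set of indices of the intervals that meet $k\sqrt2+\mathbb Z$. Then $|I_k|=r$. By equidistribution, $\{k:j\in I_k\}$ has density $\theta_j$. Partial summation gives

$$\pi_{jk}:=\prod_{2\le l\le k,\ j\in I_l}b_l=\alpha_k^{-\theta_j+o(1)}.$$

At level $k$, match the $r$ digits $d_{ik}$ bijectively with the indices in $I_k$, in such a way that $d_{ik}$ is matched with $i$ whenever $i\in I_k$. We say that an index *carries* the digit matched with it. Define:

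- for $j\le r$: $\ a_{jk}=\alpha_k$ and $e_{jk}=d_{jk}$;
- for $j>r$: $\ a_{jk}=\alpha_k^s/b_k^2$, and $e_{jk}$ is the digit carried by $j$ if $j\in I_k$, and $0$ otherwise.

On $\mathsf F$ put $z_j=\sum_{k>k_0}a_{jk}e_{jk}$. Write $z_j^k$ for the partial sums, with $z_j^{k_0}=0$. The tails satisfy

$$\sum_{l>k}a_{jl}|e_{jl}|\le\tfrac12(1-k^{-2})a_{jk}.\tag{12}$$

For $j\le r$ this follows from $(b_l-1)\alpha_l\le\ell_{l-1}-\ell_l$. For $j>r$ it follows from $a_{jl}b_l\le a_{j,l-1}/4$.

*Step 3: the map $g$.* For each cube $R$ of level $k$, take a cutoff $\chi_R$ with values in $[0,1]$ that equals 1 on $R$ and vanishes outside the interior of the unshrunk cube. Choose it piecewise affine if $s=1$ and smooth otherwise, varying on the scale $\alpha_k/k^2$. For $j>r$, extend $z_j$ by

$$z_j=\sum_{k>k_0}a_{jk}\sum_{R\text{ of level }k}e_{jk}(R)\chi_R,$$

and let $g=(z_{r+1},\dots,z_m)$.

The $k$th term has $\mathcal C^s$ norm at most $Ca_{jk}b_k(k^2/\alpha_k)^s=Ck^{2s}2^{-k}$, so $g\in\mathcal C^s$. Outside $\mathsf F$ the sum is locally finite. On $\mathsf F$ each cutoff equals 0 or 1, so the smooth cutoffs have zero gradient there. This proves (c).

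Suppose that a linear combination of the $z_j$ is constant. Since $g$ vanishes on the boundary, the first $r$ coefficients are zero. Changing one digit carried by $j>r$ changes $z_j$ and no other component of $g$. So the remaining coefficients are zero too, which proves (d).

*Step 4: slopes.* Let $\sigma_{jk}=\alpha_k^{3\varepsilon}/\pi_{jk}$ for $j\le r$, and $\sigma_{jk}=\alpha_k^{\varepsilon}/\pi_{jk}$ for $j>r$. Then

$$a_{jk}\sigma_{jk}=\begin{cases}\alpha_k^{\gamma+3\varepsilon+o(1)},&j\le r,\\ \alpha_k^{\gamma+\varepsilon+o(1)},&j>r.\end{cases}\tag{13}$$

If $l>k$ and $j\in I_l$, then $b_l/\pi_{jl}\le1/\pi_{jk}$. Also $\alpha_l\le2^{-k(l-k)}\alpha_k$. Hence, for $k>k_0$,

$$\sum_{l>k,\ j\in I_l}b_l\sigma_{jl}\le\frac{\sigma_{jk}}{2^{\varepsilon k}-1}\le\frac{\sigma_{jk}}{6k^2}.\tag{14}$$

For $x\in\mathsf F$, define an affine function of $\zeta\in\mathbb R^m$ by

$$T^x(\zeta)=\sum_{j=1}^m\ \sum_{k>k_0,\ j\in I_k}\sigma_{jk}\,e_{jk}(x)\big(2\zeta_j-z_j^{k-1}(x)-z_j^k(x)\big).$$

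By (14), the series converges and its coefficients are bounded uniformly in $x$. Let $p(x)=\nabla T^x$ and $\psi(x)=T^x(z(x))$. Then

$$\Delta(x,x')=T^{x'}(z(x'))-T^x(z(x'))=\sum_j\Delta_j,$$

where $\Delta_j$ collects the terms with index $j$.

*Step 5: separation.* If $e_{jk}(x)=e_{jk}(x')$ for all $k$, then $\Delta_j=0$. Otherwise let $k=k_j$ be the first level at which they differ. Put

$$a=a_{jk},\qquad \nu=e_{jk}(x')-e_{jk}(x),\qquad t=z_j(x')-z_j^k(x').$$

The terms of level below $k$ cancel. If $j\in I_k$, the term of level $k$ equals $\sigma_{jk}\nu(a\nu+2t)$. By (12) and $|\nu|\ge1$, this is at least $\sigma_{jk}a|\nu|/k^2$.

For $l\ge k$, (12) also gives $|z_j(x')-z_j^l(x)|\le2a|\nu|$ and $|z_j(x')-z_j^l(x')|\le a/2$. So a term of level $l>k$ has absolute value at most $3b_l\sigma_{jl}a|\nu|$. By (14),

$$\Delta_j\ge\frac{\sigma_{jk}a|\nu|}{k^2}\Big(\mathbb 1\{j\in I_k\}-\frac12\Big).$$

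Since $1\le|\nu|\le b_k$, (13) leaves three cases when $k_0$ is large:

1. If $j>r$, then necessarily $j\in I_{k_j}$, and $\Delta_j\ge2r\,\alpha_{k_j}^{\gamma+2\varepsilon}$.
2. If $j\le r$ and $j\in I_{k_j}$, then $\Delta_j\ge\alpha_{k_j}^{\gamma+4\varepsilon}$.
3. If $j\le r$ and $j\notin I_{k_j}$, then $\Delta_j\ge-\alpha_{k_j}^{\gamma+2\varepsilon}$.

In case 3, the differing digit is carried by some $j'>r$. Then $k_{j'}\le k_j$, so $\Delta_j\ge-\Delta_{j'}/(2r)$. The terms of case 3 therefore cancel at most half of the sum of the terms of case 1.

Now let $k$ be the first level at which $x$ and $x'$ have a differing digit. The index $j$ that carries this digit has $k_j=k$ and falls under case 1 or 2. Thus $\Delta(x,x')\ge\frac12\alpha_k^{\gamma+4\varepsilon}$. Since

$$\alpha_k/k^2\le|x-x'|\le\sqrt r\,b_k\alpha_k,$$

this proves (a). Finally, for $j\le r$, (14) gives

$$|p_j(x)-p_j(x')|\le3b_k\sigma_{jk}=\alpha_k^{\gamma-1+3\varepsilon+o(1)},$$

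which proves (b). ∎

### Proof of Theorem 4.1

*The case $1<s<2$.* Since $\gamma>s$, we have $(\gamma-1)s/(s-1)>\gamma$. After decreasing $\gamma'$, we may assume that $\gamma'\le(\gamma-1)s/(s-1)$. Apply Lemma S.3. By (c),

$$|g(x')-g(x)|\le C|x'-x|^s\qquad(x\in\mathsf F,\ x'\in\mathcal X).\tag{15}$$

For $x,x'\in\mathsf F$, (a), (b) and (15) give

$$0\le\Delta(x,x')\le\Delta(x,x')+\Delta(x',x)=(p(x')-p(x))\cdot(z(x')-z(x))\le C|x-x'|^s.$$

Consequently, on $\mathsf F$,

$$|\psi(x')-\psi(x)-\bar p(x)\cdot(x'-x)|\le C|x-x'|^s,\qquad|\bar p(x')-\bar p(x)|\le C|x-x'|^{s-1}.$$

Under these two conditions, Whitney's theorem [15, Chapter VI, Theorem 4] extends $\psi$ to a $\mathcal C^s$ function with gradient $\bar p$ on $\mathsf F$.

Let $\omega$ be the regularized distance to $\mathsf F$ [15, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,\mathsf F)$ and smooth outside $\mathsf F$, and its derivatives of order $i$ are bounded by $C\omega^{1-i}$. Hence $\omega^s\in\mathcal C^s$. Put

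$$\mathbf f=(z,\ \psi+M\omega^s),$$

with $M$ large.

Fix $x_0\in\mathsf F$ and let $u=(-p(x_0),1)$. For $x\in\mathcal X$, let $x'$ be a nearest point of $\mathsf F$, and put $d=|x-x'|$ and $\rho=|x'-x_0|$. Expanding at $x'$ and using (15), (a) and (b), we get

$$\begin{aligned}u\cdot(\mathbf f(x)-\mathbf f(x_0))&\ge\Delta(x_0,x')-|\bar p(x')-\bar p(x_0)|\,d+(cM-C)d^s\\&\ge c\rho^{\gamma'}-C\rho^{\gamma-1}d+(cM-C)d^s.\end{aligned}$$

By Young's inequality and the choice of $\gamma'$, we have $C\rho^{\gamma-1}d\le\frac c2\rho^{\gamma'}+C'd^s$. For large $M$, the right side is therefore at least

$$\tfrac c2\rho^{\gamma'}+d^s\ge c'|x-x_0|^{\gamma'}.$$

So every world of $\mathsf F$ is exposed of order $\gamma'$.

*The case $s=1$.* Call a set $\mathsf Z\subset\mathbb R^m$ *curved* if there is a convex function $\Phi:\mathbb R^m\to\mathbb R$ with the following property. For each $\zeta_0\in\mathsf Z$ there are $v\in\mathbb R^m$ and $c>0$ such that

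$$\Phi(\zeta)\ge\Phi(\zeta_0)+v\cdot(\zeta-\zeta_0)+c|\zeta-\zeta_0|^{\gamma'}\quad\text{for all }\zeta.$$

Invertible affine maps preserve curved sets. So do countable unions. Indeed, add the corresponding convex functions, with positive weights small enough for locally uniform convergence. At a point of one of the sets, use its own inequality together with a subgradient of the sum of the other terms.

Apply Lemma S.3 with $\delta=1/2$. The set $z(\mathsf F)$ is curved, as shown by

$$\Phi(\zeta)=\sup_{x\in\mathsf F}\big\{\psi(x)+p(x)\cdot(\zeta-z(x))+c'|\zeta-z(x)|^{\gamma'}\big\}.$$

This function is finite and convex. Since $z$ is Lipschitz, (a) gives $\Phi(z(x))=\psi(x)$ on $\mathsf F$ when $c'$ is small.

We now fill the gaps of $\mathsf F$ with copies of the construction. By (c), almost all of $\mathcal X\setminus\mathsf F$ is covered by a countable family $\mathcal R$ of disjoint open cubes that avoid $\mathsf F$ and on which $g$ is affine.

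Let $G_0=0$ and $\mathcal R_0=\{(0,1)^r\}$. Given $G_t$, affine on every cube of $\mathcal R_t$, put

$$G_{t+1}(x)=G_t(x)+2^{-t}\ell\,g\big((x-v)/\ell\big)\quad\text{on each cube }v+\ell(0,1)^r\in\mathcal R_t,$$

and $G_{t+1}=G_t$ elsewhere. Let $\mathcal R_{t+1}$ consist of all the cubes $v+\ell R$ with $R\in\mathcal R$.

Because $g$ vanishes on $\partial\mathcal X$, the increment $G_{t+1}-G_t$ has Lipschitz constant at most $2^{-t}\operatorname{Lip}(g)$. Hence $G_t$ converges to a Lipschitz map $G$.

The cubes of $\mathcal R_t$ have total volume at most $2^{-t}$, so the copies $v+\ell\mathsf F$ from all stages cover almost all of $\mathcal X$. Later increments vanish on each copy. The graph of $G$ over a copy is therefore an invertible affine image of $z(\mathsf F)$. The union of these graphs is curved, say by $\Phi$. Put

$$\mathbf f(x)=\big(x,\ G(x),\ \Phi(x,G(x))+|x|^2\big).$$

This map is Lipschitz, and almost every world is exposed of order $\gamma'$. Since $\Phi$ has a subgradient everywhere, the term $|x|^2$ makes every world exposed of order 2.

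*Linear independence.* In both cases $1,f_1,\dots,f_m$ are independent. For $s=1$, the proof of (d) applies because $G=g$ on $\mathsf F\cup\partial\mathcal X$. Adding a smooth convex function of $x$ to $f_n$ preserves (2), since the coordinates are features. Such functions span an infinite-dimensional space, so we can arrange that $1,f_1,\dots,f_n$ are independent. ∎

## References

1. Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
2. Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.
3. Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS, Hayward, CA.
4. Díaz-Pachón, D. A., Gallegos, H. R., Hössjer, O. and Rao, J. S. (2025). Statistical learning does not always entail knowledge. arXiv:2501.01963.
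5. Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* **8** 1217–1260.
6. Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.
7. Hössjer, O., Díaz-Pachón, D. A. and Rao, J. S. (2022). A formal framework for knowledge acquisition: Going beyond machine learning. *Entropy* **24** 1469.
8. John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204. Interscience, New York.
9. Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.* **14** 593–594.
10. King-Roskamp, M., Rioux, G., Choksi, R. and Hoheisel, T. (2026). On the computational and statistical efficiency of the empirical maximum entropy on the mean method. arXiv:2608.27705.
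11. Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* **20** 333–354.
12. Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.
13. Shashkin, Yu. A. (1962). Korovkin systems in spaces of continuous functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **26** 495–512.
14. Shisha, O. and Mond, B. (1968). The degree of convergence of sequences of linear positive operators. *Proc. Natl. Acad. Sci. USA* **60** 1196–1200.
15. Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.
16. Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* **1** 514–517.
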